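# On the Cost of Reducing Tree Metrics to Ultrametrics

Claude

*Autonomous unpublished manuscript*

## (Tight Bounds for Least Squares on Metric Inputs)

**Abstract**

The standard reduction for fitting an $n\times n$ distance matrix $D$ by a tree adds a centroid metric to $D$ and fits an ultrametric to the sum. Agarwala et al. read the centroid metric off one row of $D$ and showed that this loses a factor of at most 3 under every $L_k$ norm. We study how far the factor can be lowered when $D$ is a metric. For $1\le k\le2$, the worst-case loss of the best row is exactly $3^{1/k}$. For $1<k<\infty$, no algorithm that chooses the centroid metric from $o(n^2)$ entries can guarantee a constant loss below $2^{1-1/k}$, even if it proposes $2^{o(n)}$ candidates. For least squares this bound is tight: $O(1/\delta^2)$ random rows give, for fixed $\delta>0$, a polynomial list of candidates with loss at most $\sqrt2+\delta$.

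## 1 Introduction

A tree metric becomes an ultrametric once its leaves are extended to a common distance from a root. If we knew the height of each species above the root of a best-fitting tree, we could apply the same extension to the data and search among ultrametrics alone. The heights are not known, so they must be estimated from the noisy distances. This paper is about the error introduced by that step.

**The Height Selection Problem**

**Input:** A distance matrix $D$ on a set $S$ of $n$ species.

**Output:** A short list of vectors $h\in\Re^S$ such that, for one of them, $D+C^h$ is close to an ultrametric. Here $C^h$ is the *centroid metric* $C^h[i,j]=2\max_l h_l-h_i-h_j$, for $i\ne j$.

Write $\mathrm{cost}_k(D,h)$ for the $L_k$ distance from $D+C^h$ to the nearest ultrametric. Write $\mathrm{opt}_k(D)$ for the distance from $D$ to the nearest tree metric. The *loss* of a list is the least ratio $\mathrm{cost}_k(D,h)/\mathrm{opt}_k(D)$ over its members.

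**History.** Cavalli-Sforza and Edwards [8] formulated tree fitting under least squares, the case $k=2$. Day [10] proved $\mathcal{NP}$-hardness for $k=1,2$. Agarwala, Bafna, Farach, Narayanan, Paterson and Thorup [1] took as candidates the $n$ rows $h=D[a,\cdot]$, one for each *pivot* $a$, and proved a loss of at most 3 for every $k$. With the exact ultrametric algorithm of [11], this gave their 3-approximation under $L_\infty$. They showed that the loss of 3 is tight for $L_\infty$, but gave no example for finite $k$.

The tree-fitting guarantees of Ailon and Charikar [2] for $L_k$ and of Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [9] for $L_1$ both pass through this reduction. The latter paper removes the side constraints that [1] places on the ultrametric, and keeps the factor 3. The reduction has also been adapted to counting disagreements [12] and to streams [7]. We know of no earlier improvement of the factor 3 for any finite $k$, and of no lower bound for other ways of selecting heights.

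**Our Results.** The following three results are for inputs that satisfy the triangle inequality.

1. *One pivot.* For $1\le k\le2$, the worst-case loss of the best row is exactly $3^{1/k}$. Thus 3 is tight for $L_1$, while the answer for least squares is $\sqrt3$. For $2<k<\infty$ the worst-case loss lies between $((3^k+3)/4)^{1/k}$ and $3^{1-1/k}$ (Theorems 3.1 and 4.1).

2. *A lower bound for all subquadratic rules.* Let $1<k<\infty$ and $\delta>0$. To achieve loss $2^{1-1/k}-\delta$, a randomized adaptive algorithm must read $\Omega(n^2)$ entries or list $2^{\Omega(n)}$ vectors (Theorem 5.1). No complexity assumption is needed.

3. *A matching rule for least squares.* For fixed $\delta>0$ and integer inputs, $O(n/\delta^2)$ entries suffice to produce a polynomial list with loss at most $\sqrt2+\delta$, with probability at least $2/3$ (Theorem 3.2).

So for least squares on metrics, the factor 3 can be lowered to $\sqrt2+\delta$, and no subquadratic rule with a subexponential list gets below $\sqrt2$.

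As a consequence, an $\alpha$-approximation for least-squares ultrametrics gives a $(\sqrt2+\delta)\alpha$-approximation for least-squares trees on metric inputs, in place of $3\alpha$. For arbitrary inputs we get $\sqrt{1+2\alpha^2}+\delta\alpha$ (Theorem 6.1). Our lower bounds concern height selection. They are not inapproximability results for tree fitting itself.

Section 2 sets up notation. Section 3 proves the upper bounds. Section 4 gives the examples for one pivot, and Section 5 gives the general lower bound. Section 6 derives the approximation guarantees and treats inputs that are not metrics.

## 2 Preliminaries

Unless stated otherwise, matrices are symmetric with zero diagonal, and $n\ge3$. A distance matrix has nonnegative entries. We allow distinct points of a metric to be at distance zero. For finite $k\ge 1$, let $\|M\|_k=(\sum_{i<j}|M[i,j]|^k)^{1/k}$.

A metric is a tree metric if and only if it satisfies the *4-point condition* [6]. This says that for distinct $a,b,c,d$, the largest of
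$$T[a,b]+T[c,d],\qquad T[a,c]+T[b,d],\qquad T[a,d]+T[b,c]$$
is attained at least twice. As in [1], a tree metric $T$ is *$a$-restricted* if $T[a,i]=D[a,i]$ for all $i$.

**Definition 2.1** *A real matrix $U$ is a* quasi-ultrametric *if $U[i,j]\le\max\{U[i,l],U[j,l]\}$ for all distinct $i,j,l$. Let $h\oplus h$ be the matrix with off-diagonal entries $h_i+h_j$. A real matrix $T$ is an* $h$-tree *if $T-h\oplus h$ is a quasi-ultrametric.*

A tree metric is an $h$-tree when $h$ lists the distances from some point of the tree; see [4]. In particular, an $a$-restricted tree metric is a $D[a,\cdot]$-tree.

An $h$-tree need not be a metric, but it satisfies the 4-point condition. Indeed, a quasi-ultrametric plus a large off-diagonal constant is an ultrametric, and adding $h\oplus h$ changes the three sums equally.

Raising the negative entries of a quasi-ultrametric to zero gives an ultrametric, and does not increase its distance to the nonnegative matrix $D+C^h$. Hence
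$$\mathrm{cost}_k(D,h)=\min\{\|T-D\|_k : T\text{ is an $h$-tree}\}.$$
Our lower bounds hold against all $h$-trees, so they also hold with the side constraints of [1].

Call $h$ *Lipschitz* if $|h_i-h_j|\le D[i,j]$ for all $i,j$. The rows of a metric are Lipschitz. The next lemma turns $h$-trees into tree metrics. It is a form of the truncation used in [1, Lemma 3.5] and [9, Section 8].

**Lemma 2.2** *Let $h$ be Lipschitz and let $T$ be an $h$-tree. Then $T^+[i,j]=\max\{T[i,j],|h_i-h_j|\}$ is a tree metric, and $|T^+[i,j]-D[i,j]|\le|T[i,j]-D[i,j]|$ for all $i,j$.*

**Proof:** An entry that changes is raised to a value at most $D[i,j]$, which gives the error bound.

For $i\ne j$, let $y[i,j]=\min\{(h_i+h_j-T[i,j])/2,\ h_i,\ h_j\}$. Then $T^+[i,j]=h_i+h_j-2y[i,j]$, and $y[i,j]\ge\min\{y[i,l],y[j,l]\}$. Take a half-line $(-\infty,h_i]$ for each $i$, and identify those of $i$ and $j$ along $(-\infty,y[i,j]]$. The last inequality makes the identification transitive. The result is a tree in which the tips are at distances $T^+$. ∎

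## 3 Upper Bounds

Throughout this section $D$ is a metric.

### 3.1 One Pivot

**Theorem 3.1** *For every metric $D$ and $1\le k<\infty$, there are a point $a$ and an $a$-restricted tree metric within $L_k$ distance $3^{\max\{1/k,\,1-1/k\}}\,\mathrm{opt}_k(D)$ of $D$.*

**Proof:** Let $T$ be an optimal tree metric and let $\varepsilon=T-D$. For $i\neq j$, put $T^a[i,j]=T[i,j]-\varepsilon[a,i]-\varepsilon[a,j]$. This is a $D[a,\cdot]$-tree that agrees with $D$ on row $a$. By Lemma 2.2 it suffices to bound $\min_a\|T^a-D\|_k$.

We have $\sum_a\|T^a-D\|_k^k=\|P\varepsilon\|_k^k$, where $P$ is the linear map
$$(P\varepsilon)(a,\{i,j\})=\varepsilon[i,j]-\varepsilon[a,i]-\varepsilon[a,j]\qquad(a,i,j\text{ distinct}).$$
Its matrix has three nonzero entries in each row and $3(n-2)$ in each column, all $\pm1$. So its norm is at most $3n$ on $L_1$ and at most 3 on $L_\infty$.

For $L_2$, take any real $\varepsilon$. A triangle with entries $x,y,z$ contributes $3(x^2+y^2+z^2)-2(xy+yz+zx)$ to $\|P\varepsilon\|_2^2$. Summing over triangles gives
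$$\|P\varepsilon\|_2^2=(3n-4)\|\varepsilon\|_2^2-\sum_i\Big(\sum_j\varepsilon[i,j]\Big)^2\le3n\|\varepsilon\|_2^2 .$$

All three bounds also hold for complex vectors. The Riesz–Thorin theorem [5, Theorem 1.1.1] says that the logarithm of the $L_k\to L_k$ norm of a complex linear map is convex in $1/k$. So the norm of $P$ is at most $n^{1/k}3^{1/k}$ for $k\le2$, and at most $n^{1/k}3^{1-1/k}$ for $k\ge2$. Averaging over $a$ completes the proof. ∎

### 3.2 Least Squares with Several Pivots

**Theorem 3.2** *Let $0<\delta\le1$ be rational, and let $D$ be an integer metric with largest entry $\Delta\ge1$. There is an algorithm that reads $O(1/\delta^2)$ random rows of $D$ and lists $2^{O(1/\delta^2)}n^4\log(n\Delta)$ Lipschitz vectors, in polynomial time for fixed $\delta$. With probability at least $2/3$, one of them satisfies*
$$\mathrm{cost}_2(D,h)\le(\sqrt2+\delta)\,\mathrm{opt}_2(D).$$

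We compare with a relaxed optimum. Consider trees with leaf set $S$ whose internal edges have nonnegative length and whose *stems*, the edges at the leaves, have arbitrary real length. Their path-length matrices form a finite union of polyhedral cones, so one of them, $T$, is nearest to $D$. Put
$$\varepsilon=T-D,\qquad \sigma=\|\varepsilon\|_2/n .$$
Then $n\sigma\le\mathrm{opt}_2(D)$. For a vector $v\in\Re^S$, write $\operatorname{rms}(v)=(\frac1n\sum_iv_i^2)^{1/2}$.

Contract the internal edges of length zero and suppress nodes of degree two. Root the tree at an internal node each of whose branches holds at most $n/2$ leaves. Such a node is found by repeatedly stepping into a branch that holds more.

Start with the leaf sets of the branches, and merge the two smallest sets until three remain. This gives a partition $S_1,S_2,S_3$ whose weights $w_b=|S_b|/n$ satisfy $\frac12\ge w_1\ge w_2\ge w_3>0$. Let $g_i$ be the length of the path from the root to $i$. Then $T$ is a $g$-tree.

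**Lemma 3.3**

(a) *Every row of $\varepsilon$ sums to zero, and so does every block $S_b\times S_c$.*

(b) *For all $i,j$, including $i=j$, we have $T[i,j]\le g_i+g_j$. Equality holds if $i$ and $j$ are in different parts.*

**Proof:** Write $\varepsilon(X,Y)=\sum_{i\in X,j\in Y}\varepsilon[i,j]$. Adding $t$ to an edge that separates $X$ from $S\setminus X$ changes $\|\varepsilon\|_2^2$ by $2t\,\varepsilon(X,S\setminus X)+O(t^2)$. Every edge can be changed in both directions, so $\varepsilon(X,S\setminus X)=0$ for each edge. The stems give the row sums.

Let $R,R'$ be the leaf sets of two branches at the root. We may insert an edge of length $t>0$ that separates $R\cup R'$ from the rest. By optimality,
$$0\le\varepsilon(R\cup R',\,S\setminus(R\cup R'))=-2\varepsilon(R,R').$$
Since $\sum_{R'\ne R}\varepsilon(R,R')=0$, all these terms vanish. The row sums then give $\varepsilon(R,R)=0$. This proves (a).

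For $i\ne j$, part (b) holds because internal edges are nonnegative. It remains to prove $g_i\ge0$.

Choose an ordered pair of different parts $(S_b,S_c)$ with probability $(w_b+w_c-w_d)/2$, where $d$ is the third index. Then choose $j\in S_b$ and $l\in S_c$ uniformly and independently. Each of $j,l$ is uniform on $S$. Let $\bar g$ be the mean of $g$. By (a),
$$\mathbb E\,D[j,l]=\mathbb E\,T[j,l]=2\bar g,\qquad \mathbb E\,D[i,l]=\mathbb E\,D[i,j]=\mathbb E\,T[i,j]\le\bar g+(1-\tfrac2n)g_i .$$
The inequality $D[j,l]\le D[i,j]+D[i,l]$ now gives $g_i\ge0$. ∎

**Lemma 3.4** *For every $h$, $\ \mathrm{cost}_2(D,h)^2\le n^2\big(\sigma^2+\operatorname{rms}(h-g)^2\big)$.*

**Proof:** Let $e$ be $h-g$ minus its mean. Then $T+e\oplus e$ is an $h$-tree. The rows of $\varepsilon$ sum to zero, so $\varepsilon$ is orthogonal to $e\oplus e$. Finally, $\|e\oplus e\|_2^2=(n-2)\sum_ie_i^2\le n^2\operatorname{rms}(h-g)^2$. ∎

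The entries of $\varepsilon$ have mean square $2\sigma^2$. The next lemma shows that suitable averages of its rows have at most half of that. This is the source of the improvement from $\sqrt3$ to $\sqrt2$.

**Lemma 3.5** *Let $\beta_i(c)$ be the mean of $\varepsilon[i,j]$ over $j\notin S_c$, and let $\beta^*_i=\max_c|\beta_i(c)|$. Then $\operatorname{rms}(\beta^*)\le\sigma$.*

**Proof:** Let $\varepsilon_i(b)$ be the mean of $\varepsilon[i,j]$ over $j\in S_b$, and let $t_i=(\sum_bw_b\varepsilon_i(b)^2)^{1/2}$. Row $i$ sums to zero, so $w_c\varepsilon_i(c)=-(1-w_c)\beta_i(c)$. Since $w_c\le\frac12$, we get $|\varepsilon_i(c)|\ge|\beta_i(c)|$. By convexity,
$$t_i^2\ge w_c\varepsilon_i(c)^2+(1-w_c)\beta_i(c)^2\ge\beta_i(c)^2 .$$
Thus $\beta_i^*\le t_i$.

Define a full, not necessarily symmetric, $n\times n$ matrix $F$ by $F[i,j]=\varepsilon_i(b)$ for $j\in S_b$. Use the inner product $\langle X,Y\rangle=n^{-2}\sum_{i,j}X[i,j]Y[i,j]$. Then
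$$\langle F,F\rangle=\langle\varepsilon,F\rangle=\langle\varepsilon,F^\top\rangle=\operatorname{rms}(t)^2 .$$
The block sums of $\varepsilon$ vanish, so
$$\langle F,F^\top\rangle=n^{-2}\sum_{b,c}\Big(\sum_{i\in S_b}\varepsilon_i(c)\Big)\Big(\sum_{j\in S_c}\varepsilon_j(b)\Big)=0 .$$
Hence $\varepsilon-F-F^\top$ has squared length $2\sigma^2-2\operatorname{rms}(t)^2$. This is nonnegative, so $\operatorname{rms}(t)\le\sigma$. ∎

**Proof of Theorem 3.2:** We use exhaustive sampling, in the manner of [3]. Let $s=\lceil192/\delta^2\rceil$. Draw $8s$ independent uniform points and read their rows. Every listed vector has the form
$$h_i=\max_{c=1,2,3}\Big(\frac1s\sum_{j\in A_c}D[i,j]-\kappa_c\Big),\tag{1}$$
where $A_1,A_2,A_3$ are subsequences of the sample of length $s$. Such a vector is Lipschitz, because the rows are. We try all $2^{O(s)}$ choices of subsequences. The constants $\kappa_c$ are enumerated below.

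For the analysis, extend the sample to an infinite sequence, and let $A_c$ consist of its first $s$ terms outside $S_c$. Put $\kappa_c^*=\frac1s\sum_{j\in A_c}g_j$.

CLAIM 3.2A *With probability at least $3/4$, every vector (1) with these $A_c$ and with $|\kappa_c-\kappa^*_c|\le\delta\sigma/2$ for all $c$ has $\mathrm{cost}_2(D,h)\le(\sqrt2+\delta)n\sigma$.*

PROOF: Let $\hat\beta_i(c)$ be the mean of $\varepsilon[i,j]$ over $j\in A_c$. By Lemma 3.3(b),
$$\frac1s\sum_{j\in A_c}D[i,j]-\kappa^*_c\le g_i-\hat\beta_i(c),$$
with equality when $i\in S_c$. Let $\zeta_i=\max_c|\hat\beta_i(c)-\beta_i(c)|$. It follows that
$$|h_i-g_i|\le\beta^*_i+\zeta_i+\delta\sigma/2 .$$

The terms of $A_c$ are independent and uniform on a set of at least $n/2$ points. So $\hat\beta_i(c)$ has mean $\beta_i(c)$ and variance at most $\frac2{sn}\sum_j\varepsilon[i,j]^2$. Summing over $c$ and averaging over $i$ gives $\mathbb E\operatorname{rms}(\zeta)^2\le12\sigma^2/s$.

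By Markov's inequality, $\operatorname{rms}(\zeta)\le\delta\sigma/2$ with probability at least $3/4$. In that case Lemma 3.5 gives $\operatorname{rms}(h-g)\le(1+\delta)\sigma$, and Lemma 3.4 gives the claim. □

We also need the first $8s$ terms to contain $A_1,A_2,A_3$, a point $x\in S_1$ and a point $y\in S_2$. By Hoeffding's inequality and $w_1\ge w_2\ge\frac14$, this fails with probability at most $3e^{-9s/4}+2(3/4)^{8s}<1/12$.

It remains to find the constants. Take any $z\in S_3$. By Lemma 3.3(b),
$$g_x=\tfrac12(T[x,y]+T[x,z]-T[y,z]),\qquad g_y=\tfrac12(T[x,y]+T[y,z]-T[x,z]),$$
$$g_j=\max\{T[j,x]-g_x,\ T[j,y]-g_y\}\quad\text{for all }j.$$
We try all $x,y$ in the sample and all $z\in S$, and evaluate these formulas with $D$ in place of $T$. Only rows $x$ and $y$ are needed. For the correct choice, we obtain each $g_j$, and hence each $\kappa_c^*$, within $\frac52\|\varepsilon\|_\infty\le3n\sigma$. We list the vectors given by these estimates. This suffices if $\sigma=0$.

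If $\sigma>0$, then $D$ is not a tree metric, so it violates the 4-point condition by at least 1. Thus $\sigma\ge1/(4n)$. Also $\sigma\le\|D\|_2/n\le\Delta\le\Delta'$, where $\Delta'\le2\Delta$ is twice the largest entry of a sampled row.

We try each power of two $\sigma'$ in $[1/(8n),\Delta']$. We add to each of the three estimates, independently, every integer multiple of $\delta\sigma'$ of absolute value at most $(6n+1)\sigma'$. When $\sigma/2<\sigma'\le\sigma$, one of these choices meets the hypothesis of Claim 3.2A.

The list has $2^{O(s)}\cdot n\cdot O(n/\delta)^3\cdot O(\log(n\Delta))$ members, and the total failure probability is at most $1/3$. ∎

## 4 Tightness for One Pivot

**Theorem 4.1** *For every $1\le k<\infty$ and $\delta>0$, there is a metric $D$ with $\mathrm{opt}_k(D)>0$ such that, for all points $a$,*
$$\frac{\mathrm{cost}_k(D,D[a,\cdot])}{\mathrm{opt}_k(D)}\ \ge\ \max\Big\{3,\ \frac{3^k+3}4\Big\}^{1/k}-\delta .$$

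So Theorem 3.1 is exact for $1\le k\le2$. For $k>2$ it is within a factor $(4/3)^{1/k}$ of the truth.

**Proof:** Fix integers $r\ge3$ and $q\ge2$. Define $f:\mathbb Z_q\to\{-1,0,1\}$ by $f(0)=1$, $f(1)=-1$, and $f=0$ elsewhere. The points are the pairs $(I,x)$ with $I\in\{1,\dots,r\}$ and $x\in\mathbb Z_q^r$. They form $r$ clusters of $N=q^r$ points each. Let $n=rN$ and $L=4n^2$. For distinct points, set
$$D[(I,x),(J,y)]=\begin{cases}2&\text{if }I=J,\\ 2L+f(x_J+y_I)&\text{if }I\ne J.\end{cases}$$
All distances between clusters lie in $[2L-1,2L+1]$, so $D$ is a metric. Dropping the term $f$ leaves an ultrametric. Hence
$$\mathrm{opt}_k(D)^k\le\binom r2N^2\cdot\frac2q .$$

Let $X_1,X_2,X_3$ be the values of $f$ at three independent uniform arguments. Fix a pivot $a=(A,z)$ and let $h=D[a,\cdot]$. We show that every $h$-tree $T$ satisfies
$$\|T-D\|_k^k\ge\binom{r-1}2N^2\;\mathbb E|X_1+X_2+X_3|^k.\tag{2}$$
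The right side is at most $3^kn^2/2$, so we may assume $\|T-D\|_\infty\le2n^2$.

Let $U=T-h\oplus h$, and let $I,J$ be distinct clusters other than $A$. Entries of $U$ within $I$ or within $J$ are at most $-4L+4+2n^2$. Entries between $I$ and $J$ are at least $-2L-3-2n^2$, which is larger. The quasi-ultrametric inequality therefore forces $U$ to be constant on $I\times J$. So, for some constant $\gamma$,
$$(T-D)[(I,x),(J,y)]=\gamma+f(z_I+x_A)+f(z_J+y_A)-f(x_J+y_I).$$

For uniform $x$ and $y$, the three arguments of $f$ are independent and uniform. The distribution of $f$ is symmetric about zero. So the mean $k$th power of the absolute error on $I\times J$ is $\mathbb E|\gamma+X_1+X_2+X_3|^k$. This is even and convex in $\gamma$, and is therefore least at $\gamma=0$. Summing over $I,J$ proves (2). In particular, $D$ is not a tree metric.

The $k$th power of the ratio in the theorem is thus at least
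$$\Big(1-\frac2r\Big)\cdot\frac q2\;\mathbb E|X_1+X_2+X_3|^k .$$
For $q=2$ the expectation equals $(3^k+3)/4$. For general $q$ it is at least the probability that exactly one $X_i$ is nonzero, which is $3\cdot\frac2q(1-\frac2q)^2$. Take $r$ large, and take either $q=2$ or $q$ large. ∎

## 5 Lower Bound

We now allow the heights to depend in any way on the entries that have been read.

**Theorem 5.1** *For every $1<k<\infty$ and $\delta>0$ there is $c>0$ such that the following holds for infinitely many $n$. There is a distribution on $n$-point metrics $D$, with integer entries at most $9n^2$ and with $\mathrm{opt}_k(D)>0$, that has this property. If a randomized adaptive algorithm reads at most $cn^2$ entries and lists at most $2^{cn}$ vectors, then with probability at least $1-2^{-cn}$ every listed $h$ satisfies*
$$\mathrm{cost}_k(D,h)\ge(2^{1-1/k}-\delta)\,\mathrm{opt}_k(D).$$

The hard instances are exact tree metrics except for a sparse hidden matching of *twins*. Two twins are very close to each other, but their other distances place them at neighboring positions on a path. A good tree attaches both halfway between, which changes their heights. An algorithm that has not found a twin cannot give it a special height without doing the same for many ordinary points.

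**Proof:** Fix an integer $r\ge4$, and put
$$\tau=1/r,\qquad K=2r^{k+1},\qquad s=\lceil2^{r+6}rK\rceil .$$
For an integer $p\ge2$, let
$$m=sp,\qquad N=\lceil2^kr^2\rceil\, m,\qquad n=2N+2rm,\qquad L=4n^2,\qquad R=5r+1 .$$
Each point $i$ has a position $x_i\in[0,R]$.

**A:** *Anchors.* There are sets $A$ and $B$ of $N$ points each, at positions $0$ and $R$.

**B:** *Middle points.* For $t=1,\dots,r$ there are *classes* $V_t$ and $W_t$ of $m$ points each, at positions $5t$ and $5t+1$.

**C:** *Twins.* Independently for each $t$, choose a uniformly random matching of $p$ pairs between $V_t$ and $W_t$. These are the twin pairs.

Set $D[i,j]=1$ for twin pairs, and $D[i,j]=2L+|x_i-x_j|$ for all other $i\ne j$. Without the twins, this is the tree metric of a path with a stem of length $L$ for each point. The distances from two twins to a third point differ by at most 1, so $D$ is a metric.

To bound the optimum, attach each twin pair of $V_t\cup W_t$ at position $5t+\frac12$, using a shared edge of length $L-\frac12$ and two stems of length $\frac12$. A twin has error $\frac12$ to each anchor and error at most 1 to each middle point. All other distances are exact. Hence
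$$\mathrm{opt}_k(D)^k\le2rp\,(2N\cdot2^{-k}+2rm)\le2^{2-k}rpN(1+\tau).\tag{3}$$

Given a vector $h$, call a middle point $i$ an *outlier* if $h_i$ differs by more than $2\tau$ from the lower median of $h$ on the class of $i$. Let $Z(h)$ consist of the outliers of those classes that have at most $Kp$ outliers. This set depends only on $h$, and $|Z(h)|\le2rKp$.

CLAIM 5.1A *If fewer than $2p$ twin pairs meet $Z(h)$, then $\mathrm{cost}_k(D,h)^k\ge N\Theta$, where $\Theta=2(r-3)p(1-3\tau)^k$.*

PROOF: Suppose that $T$ is an $h$-tree whose error $E=T-D$ has $\|E\|_k^k<N\Theta$. Then $\|E\|_\infty\le n^2$. By averaging, there are $a\in A$ and $b\in B$ with
$$\sum_{i\text{ middle}}\big(|E[i,a]|^k+|E[i,b]|^k\big)<\Theta\le2rp.\tag{4}$$
Call a middle point $i$ *accurate* if $|E[i,a]|$ and $|E[i,b]|$ are both at most $\tau$. Call it *moderate* if both are less than 2. By (4), at most $Kp$ middle points are inaccurate.

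Consider twins $i\in V_t$ and $j\in W_t$. We have $T[i,j]+T[a,b]\le2L+R+1+2n^2$. The other two sums in the 4-point condition are at least $4L-2n^2$, which is larger. So those two sums are equal. Since $D[i,a]+D[j,b]=4L+R-1$ and $D[i,b]+D[j,a]=4L+R+1$, we get
$$\big(E[i,a]-E[j,a]\big)+\big(E[j,b]-E[i,b]\big)=2.\tag{5}$$

Let $U=T-h\oplus h$ and $\rho=(R+h_a-h_b)/2$. Every middle point satisfies
$$U[i,a]-U[i,b]=2(x_i-\rho)+E[i,a]-E[i,b].$$
At most one $t$ has $\rho\in(5t-2,\,5t+3)$. Consider any other $t$.

Suppose first that $\rho\le5t-2$. Each moderate $i\in V_t\cup W_t$ has $U[i,a]>U[i,b]$. The quasi-ultrametric inequality then forces $U[i,a]=U[a,b]$. Equivalently,
$$E[i,a]=h_i-x_i-\gamma,\qquad\text{where }\gamma=2L-h_a-U[a,b].\tag{6}$$

Let $X$ be $V_t$ or $W_t$, and let $x$ be its position. By (6), the accurate points of $X$ have heights within $\tau$ of $x+\gamma$. They form a strict majority of $X$, since $m>2Kp$. So the median height is also within $\tau$ of $x+\gamma$, and no accurate point is an outlier. Thus $X$ has at most $Kp$ outliers, and they all belong to $Z(h)$. Using (6) again, every moderate $i\in X\setminus Z(h)$ has $|E[i,a]|\le3\tau$.

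Now let $i\in V_t$ and $j\in W_t$ be twins outside $Z(h)$. If one of them is not moderate, the pair contributes at least $2^k\ge2$ to (4). Otherwise (5) gives $E[j,b]-E[i,b]\ge2-6\tau$, and by convexity the pair contributes at least $2(1-3\tau)^k$.

The case $\rho\ge5t+3$ is the mirror image, with $a$ and $b$ exchanged.

We have discarded at most $p$ pairs for the exceptional $t$, and fewer than $2p$ pairs that meet $Z(h)$. At least $(r-3)p$ pairs remain. Together they contribute at least $\Theta$, contradicting (4). □

Equation (5) rules out $E=0$, and its derivation used only the 4-point condition. So $D$ is not a tree metric, and $\mathrm{opt}_k(D)>0$.

CLAIM 5.1B *Suppose that an algorithm reads at most $Q=\lfloor m^2/32\rfloor$ entries and lists at most $2^p$ vectors. With probability at least $1-2^{1-p}$, each listed $h$ has fewer than $2p$ twin pairs meeting $Z(h)$.*

PROOF: Fix the random bits of the algorithm, and assume that it never reads the same pair twice. Call a query a *hit* if it returns 1. Every other answer is known in advance. So a run is determined by the set $J\subseteq\{1,\dots,Q\}$ of times at which hits occur.

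Let $\lambda=4p/m^2$, so that $Q\lambda\le p/8$. Conditioned on certain pairs being twin pairs, another specified pair is a twin pair with probability at most $p/(m-p)^2\le\lambda$. So any $j$ specified distinct pairs are all twin pairs with probability at most $\lambda^j$.

The times of the first $p$ hits determine the pairs queried at those times. Hence the probability of at least $p$ hits is at most
$$\binom Qp\lambda^p\le(eQ\lambda/p)^p\le2^{-p}.$$

Next fix a set $J$ with $|J|<p$ that occurs in some run. It determines $|J|$ pairs and a list. Fix a vector $h$ in that list. Condition only on the event that these $|J|$ pairs are twin pairs. The rest of each matching is then uniform on the unused points.

Generate the remaining pairs one at a time. Each endpoint is uniform among at least $m/2$ points of its class. So each new pair meets $Z(h)$ with conditional probability at most $2|Z(h)|/m\le4rK/s$. The probability that at least $p$ of the new pairs meet $Z(h)$ is therefore at most
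$$2^{rp}(4rK/s)^p\le16^{-p}.$$

If the actual hit set is $J$ and at least $2p$ twin pairs meet $Z(h)$, then the $|J|$ specified pairs are twin pairs and at least $p$ other twin pairs meet $Z(h)$. Summing over $J$ and $h$, the probability of this is at most
$$\sum_J\lambda^{|J|}\,2^p\,16^{-p}\le(1+\lambda)^Q\,8^{-p}\le e^{p/8}\,8^{-p}\le2^{-p}.$$
Adding the two failure probabilities proves the claim. □

By (3) and the two claims, with probability at least $1-2^{1-p}$ every listed $h$ satisfies
$$\frac{\mathrm{cost}_k(D,h)^k}{\mathrm{opt}_k(D)^k}\ \ge\ 2^{k-1}\,\frac{(1-3/r)^{k+1}}{1+1/r}.$$
Choose $r$ so that the $k$th root of the right side is at least $2^{1-1/k}-\delta$. With $r$ fixed, $m$ and $n$ are constant multiples of $p$. The theorem follows for a sufficiently small $c$. ∎

For $k=2$, the algorithm of Theorem 3.2 reads $O(n)$ entries of these instances and lists $O(n^4\log n)$ vectors. So the constant $\sqrt2$ cannot be improved in either theorem.

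## 6 Approximation Guarantees and General Inputs

**Theorem 6.1** *Suppose that the nearest ultrametric under $L_2$ can be approximated within a factor $\alpha$ in polynomial time. Then, for each fixed $\delta>0$, the nearest tree metric to a rational distance matrix $D$ can be approximated in polynomial time within a factor*

1. *$(\sqrt2+\delta)\alpha$, if $D$ is a metric;*
2. *$\sqrt{1+2\alpha^2}+\delta\alpha$, in general.*

*The reduction is deterministic.*

**Proof:** We may assume that $\delta\le1$ is rational. Let $D$ be a nonzero metric, scaled to have integer entries. Run the algorithm of Theorem 3.2 on all $n^{O(1/\delta^2)}$ possible samples. For each listed $h$, fit an ultrametric $U$ to $D+C^h$, and apply Lemma 2.2 to the $h$-tree $U-C^h$. This gives a tree metric with error at most $\alpha\cdot\mathrm{cost}_2(D,h)$. Returning the best one proves part 1.

For general $D$, let $D'$ be its Euclidean projection onto the convex cone of metrics. This is a rational convex quadratic program, and such programs can be solved exactly in polynomial time [13]. Let $T^*$ be an optimal tree metric for $D$. Put $d=\|D-D'\|_2$ and $d'=\|D'-T^*\|_2$. Since $T^*$ lies in the cone, $d^2+d'^2\le\mathrm{opt}_2(D)^2$.

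Apply part 1 to $D'$. By the Cauchy–Schwarz inequality, the resulting tree $T$ has
$$\|T-D\|_2\le d+(\sqrt2+\delta)\alpha d'\le\big(\sqrt{1+2\alpha^2}+\delta\alpha\big)\,\mathrm{opt}_2(D).\qquad∎$$

In the same way, Theorem 3.1 replaces $3\alpha$ by $3^{\max\{1/k,\,1-1/k\}}\alpha$ for metric inputs under every finite $L_k$, using $n$ calls to the ultrametric algorithm. The triangle inequality cannot be dropped from that theorem.

**Lemma 6.2** *There are distance matrices $D$ for which every $a$-restricted tree metric, for every $a$, has $L_2$ error at least $(\sqrt5-o(1))\,\mathrm{opt}_2(D)$.*

**Proof:** Let $S=X\cup O$, with $|X|=2m$ and $|O|=m$. Let $D$ be 1 on pairs within $X$ and 0 elsewhere. The star with $O$ at its center and stems of length $2/5$ for $X$ has squared error at most $2m^2/25+8m^2/25=2m^2/5$.

If $a\in O$, an $a$-restricted tree metric is identically zero. If $a\in X$, it places all of $O$ at $a$, and hence at distance 1 from each point of $X\setminus\{a\}$. In both cases the squared error is at least $m(2m-1)$. ∎

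We have not determined the best loss of subquadratic height selection for finite $k\ne2$. In particular, Theorem 5.1 gives no bound for $L_1$. It also remains open whether a polynomial-time rule that reads all of $D$ can beat $\sqrt2$ for least squares.
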